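\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lp}{\operatorname{lp}}
\newcommand{\tw}{\operatorname{tw}}

\title{The Size of Linear Programs that Enforce All Cycle Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a linear program must be to enforce consistency on all
cycles of a binary Markov Random Field (MRF). For planar graphs with $n$ nodes
the answer is $\Theta(n^{3/2})$ inequalities in the worst case, whatever
auxiliary variables are used. Hence no linear program is as compact as the
planar cycle covering graph, and the cut and perfect matching polytopes of
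planar graphs have worst-case extension complexity $\Theta(n^{3/2})$. The same
argument gives $\Theta(n^{2-1/d})$ for $d$-dimensional grids and $\Theta(nm)$
for general graphs with $m\ge n^{1+\varepsilon}$ edges. It also shows that on
every planar graph, triangulation is nearly optimal among all linear programs.
The lower bounds lose only a polylogarithmic factor if the cycle constraints
are required to hold merely up to a constant factor.
\end{abstract}

\section{Introduction}

Many of the bounds used for energy minimization in graphical models are values
of linear programs (LPs). A decomposition into trees \citep{WJW}, small
clusters \citep{Sontag08} or outer-planar graphs \citep{Batra} is dual to an LP
about as large as all of its subproblems together. For binary models, the
natural target beyond trees is consistency on every cycle. This makes the bound
exact for planar models without unary potentials \citep{BM}, and often exact in
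practice when they are present. The drawback is size. The standard formulation
triangulates the graph and constrains each triplet, and on a grid with $n$
nodes even the best triangulation has $\Omega(n^{3/2})$ triplets \citep{HMR}.

\citet{YIF} found a way around this for planar models. Their planar cycle
covering (PCC) graph has linear size and attains the full cycle bound. It is
not an LP of linear size, however, because it is solved by calls to a perfect
matching algorithm. This raises the question of whether matching is needed.
Could a better choice of subproblems, or auxiliary variables with no graphical
meaning at all, impose all the cycle constraints at constant overhead? There is
an encouraging precedent: the spanning tree polytope of a planar graph can have
exponentially many facets, yet it always has an LP of linear size
\citep{Williams}.

We show that the answer is no, and we find the correct order of growth for
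planar graphs and for the main non-planar families:
\begin{center}
\begin{tabular}{ll}
\hline
Graphs with $n$ nodes & Smallest LP enforcing all cycles\\
\hline
square grids; planar graphs (worst case) & $\Theta(n^{3/2})$\\
grids of fixed dimension $d\ge 3$ & $\Theta(n^{2-1/d})$\\
graphs with $m\ge n^{1+\varepsilon}$ edges (worst case) & $\Theta(nm)$\\
\hline
\end{tabular}
\end{center}
The upper bounds follow from classical constructions. Our contribution is the
lower bounds, which are unconditional and apply to arbitrary LPs. The first row
determines the worst-case extension complexity of the planar cut and perfect
matching polytopes. Polynomial formulations of these were given by
\citet{Barahona93}, and we know of no earlier superlinear lower bound for
either. We also prove a near-optimality result for each individual planar
graph, and show that approximate enforcement of the constraints is almost as
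expensive as exact enforcement.

All of the lower bounds come from one statement, Theorem~\ref{thm:main}.
Informally, it says that on suitable families of long cycles an arbitrary
linear inequality does no more work than a constant number of triplets.

\section{Cycle Constraints for Binary MRFs}

Let $\G=(V,\mathcal E)$ be a simple graph with $n$ nodes and $m$ edges. Up to a
constant, a binary pairwise energy on $\G$ has the form
\[
E(X,\theta)=\sum_{ij\in\mathcal E}\theta_{ij}[X_i\ne X_j]+\sum_{i\in V}\theta_iX_i,
\qquad X\in\{0,1\}^V .
\]
Write $\partial X\in\{0,1\}^{\mathcal E}$ for the vector of disagreements. The
convex hull of these vectors is the \emph{cut polytope}. Around a cycle $C$ the
number of disagreements is even. So for every labeling $a$ of the edges of $C$
by $0$ and $1$ with an odd number of ones, each $\mu=\partial X$ satisfies the
\emph{cycle inequality}
\begin{equation}
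D_{C,a}(\mu):=\sum_{e\in C:\,a_e=0}\mu_e+\sum_{e\in C:\,a_e=1}(1-\mu_e)\ \ge\ 1 .
\label{eqn:cycle}
\end{equation}
For planar graphs these inequalities and $0\le\mu\le1$ describe the cut
polytope \citep{BM}. Together with the $O(m)$ local constraints that tie edge
marginals to node marginals, they give the bound $E_{CYCLE}$ of the
decomposition into all cycles and edges \citep[see][]{Sontag07}. This is the
bound that the PCC graph attains. Our lower bounds already hold when all
$\theta_i=0$, so we omit unary potentials from now on.

The usual way to impose (\ref{eqn:cycle}) is to introduce variables for chords.
Suppose that a chord splits $C$ into $C'$ and $C''$. Label it so that the
labeling $a'$ of $C'$ is odd. The opposite label makes the labeling $a''$ of
$C''$ odd, and
\begin{equation}
D_{C,a}=D_{C',a'}+D_{C'',a''}-1 .
\label{eqn:split}
\end{equation}
By induction, if $C$ is triangulated as a polygon, then the four inequalities
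of each triangle imply all the inequalities of $C$.

\section{Inference with Linear Programs}

We use the standard model of \citet{Yannakakis}. A \emph{relaxation of size
$R$} consists of a polyhedron $Q$, defined by $R$ inequalities and any number
of equations in any number of variables, and an affine map $\pi$ into
$\mathbb R^{\mathcal E}$. For every $X$ there must be a point $w_X\in Q$ with
$\pi(w_X)=\partial X$. The relaxation may depend on $\G$ in any way, but
$\theta$ enters only through the objective. It gives the lower bound
$E_Q(\theta)=\inf_{w\in Q}\theta\cdot\pi(w)$.

For $0<\delta\le1$, we say that the relaxation has \emph{strength $\delta$} if
$D_{C,a}\ge\delta$ on $\pi(Q)$ for all $C$ and all odd $a$. Let
$\lp_\delta(\G)$ be the least size of such a relaxation, and put $\lp=\lp_1$.
If $E_Q(\theta)\ge E_{CYCLE}(\theta)$ for all $\theta$, then $Q$ has strength
$1$, as one sees by taking $\theta_e=1-2a_e$ on $C$ and zero elsewhere. The same
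choice shows that strength $\delta$ is necessary for approximating the minimum
weight of unsatisfied edges within a factor $1/\delta$.

The following upper bounds are essentially known. They combine the fan
formulation of \citet{Barahona93} with nested dissection \citep{LRT}. Let
$\Delta(\G)$ be the least number of triangles in a chordal graph on $V$ that
contains $\G$.

\begin{lemma}
\label{lem:upper}
Every graph satisfies $\lp(\G)\le4\Delta(\G)$ and $\lp(\G)\le4nm$. Moreover,
$\lp(\G)=O(n^{3/2})$ in every proper minor-closed class, and
$\lp(\G)=O(n^{2-1/d})$ for the grid $[N]^d$ of fixed dimension $d\ge2$.
\end{lemma}
\begin{proof}
The first bound follows from (\ref{eqn:split}). For the others, take a rooted
forest on $V$ in which every edge of $\G$ joins a node to one of its ancestors.
Use a variable for each pair of nodes. For each node $w$ and each edge $uv$
with both ends strictly below $w$, impose the four inequalities of the triangle
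$uvw$. Every cycle has a node that is an ancestor of all its other nodes, and
the fan from that node triangulates it. So this relaxation has strength $1$,
and its size is at most $4nm$.

Now build the forest recursively, placing a balanced separator on a path above
the forests of the remaining parts. In a proper minor-closed class, a part with
$t$ nodes has $O(t)$ edges and a separator of size $O(t^\alpha)$ with
$\alpha=1/2$ \citep{AST}. In a grid, halving a box across its longest side
gives the same with $\alpha=1-1/d$. The separator of such a part accounts for
$O(t^{1+\alpha})$ inequalities. The totals decrease geometrically with depth,
so their sum is $O(n^{1+\alpha})$.
\end{proof}

For lower bounds we need two standard facts.

\begin{lemma}
\label{lem:minor}
If $\mathcal H$ is a minor of $\G$, then
$\lp_\delta(\mathcal H)\le\lp_\delta(\G)$.
\end{lemma}
\begin{proof}
Add the equations $\pi(w)_e=0$ for the edges inside branch sets, and read each
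edge of $\mathcal H$ from one edge of $\G$ that represents it. A state of
$\mathcal H$ extends to a state of $\G$ that is constant on branch sets. A
labeled cycle of $\mathcal H$ lifts to a cycle of $\G$ whose additional edges
lie in branch sets and have label $0$.
\end{proof}

\begin{lemma}[Yannakakis's factorization]
\label{lem:factor}
Given a relaxation of size $R$ and strength $\delta$, there are functions
$f_0,\dots,f_R:\{0,1\}^V\to[0,1]$ with $f_0=1$, and numbers
$\lambda_i(C,a)\in[0,n]$, such that for all $C$, all odd $a$ and all $X$,
\begin{equation}
D_{C,a}(\partial X)-\delta=\sum_{i=0}^R\lambda_i(C,a)f_i(X).
\label{eqn:factor}
\end{equation}
\end{lemma}
\begin{proof}
For $i\ge1$ let $f_i(X)$ be the slack of the $i$th inequality at $w_X$. Farkas'
lemma gives (\ref{eqn:factor}) with nonnegative coefficients. If $f_i$ vanishes
identically, set $\lambda_i=0$. Otherwise scale $f_i$ to have maximum $1$.
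Evaluating (\ref{eqn:factor}) at a maximizer then gives $\lambda_i\le|C|\le n$.
\end{proof}

This factorization underlies the exponential lower bounds for the cut and
matching polytopes of complete graphs \citep{FMPTW,Rothvoss}.
\citet{Aboulker} transfer the former to exact inference in planar models, using
crossover gadgets that rely on unary potentials. Polynomial lower bounds call
for different arguments. A near-cubic bound was recently obtained for the
spanning tree polytope of the complete graph \citep{SpanTree}. It passes to
sparse graphs with large clique minors, which planar graphs do not have.

The closest work in method is that of \citet{CLRS} and \citet{KMR}. We take
from them the idea that on a random subproblem each slack function $f_i$ should
behave like a function of a few variables. They plant a small instance on
randomly chosen nodes of a complete graph. In a grid, three random nodes can be
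joined only by long paths, and a slack function may depend on every node of
those paths. The next two sections deal with this.

\section{Line Systems}
\label{sec:lines}

We let whole rows and columns play the part of the nodes of a complete graph.
Fix an integer $r\ge3$. An \emph{$r$-line system} is a family of subsets of
$V$, called \emph{lines}, such that every node lies on at most $r$ lines and
any two lines share at most $r$ nodes.

A \emph{split cycle} $\tau$ consists of a cycle $C$, a partition of its nodes
into three nonempty subpaths $P_1,P_2,P_3$, and three disjoint sets of lines
$\tau_1,\tau_2,\tau_3$ containing at most $r$ lines in total. We require that
$P_s$ is covered by the lines of $\tau_s$ and avoids the lines of the other two
sets. We also write $\tau$ for $\tau_1\cup\tau_2\cup\tau_3$. A random split
cycle has \emph{congestion at most $\beta$} if
\[
\Pr(\ell_1\in\tau_1,\ \ell_2\in\tau_2,\ \ell_3\in\tau_3)\le\beta
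\qquad\text{for all lines }\ell_1,\ell_2,\ell_3 .
\]
The lengths of the lines and cycles are unrestricted.

Our main example is the square grid $[3k+1]^2$ with $k\ge3$. For $i\in[k]$ let
\[
\ell_i=\{(u,v):u=3i\text{ or }v=3i\}\ \cup\ \{(u,v):|u-3i|=1\text{ and }3\nmid v\}.
\]
This is one row and one column, with some extra nodes beside the column. Two
lines $\ell_i,\ell_j$ meet exactly in $(3i,3j)$ and $(3j,3i)$, and no node lies
on three lines. For $i<j<l$ take the boundary of the rectangle
$[3i,3j]\times[3j,3l]$. Its left side lies on $\ell_i$, its top on $\ell_l$, and
its other two sides on $\ell_j$. Three of its corners lie on two of these
lines. Replace them by their diagonal neighbors inside the rectangle:
\[
(3i,3j)\to(3i+1,3j+1),\quad (3i,3l)\to(3i+1,3l-1),\quad (3j,3l)\to(3j-1,3l-1).
\]
Each node of the resulting cycle lies on exactly one of
$\ell_i,\ell_j,\ell_l$, and each of these lines meets the cycle in a subpath.
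We thus obtain $\binom k3$ split cycles with $r=3$, each determined by its
three lines. A uniformly random one has congestion $1/\binom k3$.

\section{Line Systems and Size Bounds}

In this section we show that congestion $\beta$ forces size $\Omega(1/\beta)$.
Fix an $r$-line system and a random split cycle $\tau$ of congestion at most
$\beta$. Let $x\in\{0,1\}^V$ be uniform and independent of $\tau$, and let
$x^{(s)}$ be $x$ with the nodes of $P_s$ flipped. Implied constants depend only
on $r$, and logarithms are to base $2$.

For a set $A$ of lines, let $x_A$ be the restriction of $x$ to their union. For
a function $g$ on $\{0,1\}^V$, put $g_A=\Ex[g\mid x_A]$ and
\[
g^A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}g_B,
\qquad\text{so that}\qquad g_\tau=\sum_{A\subseteq\tau}g^A .
\]
The function $g^A$ depends only on $x_A$. For disjoint lines this is the
orthogonal decomposition of \citet{EfronStein}. Crossings destroy
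orthogonality, but the following bound survives.

\begin{lemma}
\label{lem:parseval}
Let $g$ take values in $[0,1]$. For every set $B$ of at most $2r$ lines and
every value of $x_B$,
\[
\sum_{|A|\le r}\Ex\big[(g^A)^2\mid x_B\big]=O(1).
\]
\end{lemma}
\begin{proof}
First let $B=\emptyset$. The Fourier coefficient of $g^A$ at $S\subseteq V$ is
$c(A,S)\hat g(S)$, where
\[
c(A,S)=\sum_{J\subseteq A}(-1)^{|A\setminus J|}\,[J\text{ covers }S],
\qquad |c(A,S)|\le2^r .
\]
Call a line relevant to $S$ if it belongs to an inclusion-minimal cover of $S$
by at most $r$ lines. If $A$ contains an irrelevant line $\ell$, then the terms
for $J$ and $J\cup\{\ell\}$ cancel, and $c(A,S)=0$. Every minimal cover can be
built by repeatedly taking the first uncovered node of $S$ and choosing a line
through it. Hence at most $r^r$ minimal covers have size at most $r$, and at
most $r^{r+1}$ lines are relevant. It follows that $\sum_Ac(A,S)^2=O(1)$ for
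each $S$. Parseval's identity now gives the claim.

For general $B$, fix the value of $x_B$. For $J'\subseteq B$, let $h[J']$ be
the function obtained from $g$ by freezing the nodes covered by $J'$ at these
values. Write $J=A\cap B$ and $A'=A\setminus B$. On states with the given
$x_B$,
\[
g^A=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,h[J']^{A'} .
\]
The function $h[J']^{A'}$ depends only on nodes covered by $A'$, of which at
most $2r^3$ are covered by $B$. Conditioning on $x_B$ therefore increases its
second moment by a factor of at most $2^{2r^3}$. Apply Cauchy--Schwarz, sum
over $A'$ using the first case for $h[J']$, and then sum over the $O(1)$
choices of $J$ and $J'$.
\end{proof}

The next lemma is the core of the argument. It shows that a bounded function
can rarely detect all three flips.

\begin{lemma}
\label{lem:additive}
Let $g$ take values in $[0,1]$ and let $0<\gamma\le1$. Then
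\[
\Pr\big(g_\tau(x)-g_\tau(x^{(s)})\ge\gamma\text{ for }s=1,2,3\big)
=O(\beta\gamma^{-6}).
\]
\end{lemma}
\begin{proof}
Call a nonempty set $A$ of at most $r$ lines \emph{heavy at $x$} if
$|g^A(x)|\ge\gamma2^{-r-1}$. Let $\alpha_A$ be the probability of this event,
and let $H(x)$ be the number of sets that are heavy at $x$. By
Lemma~\ref{lem:parseval} and Markov's inequality,
$\Ex[H\mid x_B]=O(\gamma^{-2})$ whenever $|B|\le2r$. Whether one or two given
sets are heavy is determined by such an $x_B$. Conditioning successively, we
get
\begin{equation}
\sum_A\alpha_A=\Ex H=O(\gamma^{-2}),\qquad
\Ex H^2=O(\gamma^{-4}),\qquad \Ex H^3=O(\gamma^{-6}).
\label{eqn:moments}
\end{equation}

Suppose that the event in the lemma occurs. For $A\subseteq\tau$, flipping
$P_s$ can change $g^A$ only if $A$ meets $\tau_s$. So for each $s$ there is a
set $A_s\subseteq\tau$ that meets $\tau_s$ and is heavy at $x$ or at $x^{(s)}$.
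Form a digraph on $\{1,2,3\}$ with an arc $s\to t$ whenever $s\ne t$ and $A_s$
meets $\tau_t$.

\medskip\noindent\emph{Case 1: the digraph is not a directed triangle.}
Then there is a set $I$ with no arc between its members, such that every
element outside $I$ receives an arc from $I$. Indeed, an element of out-degree
two will do on its own. If there is none, then some $s$ has in-degree zero,
since otherwise the digraph would be a directed triangle. Put $s$ in $I$,
delete $s$ and any out-neighbor, and choose such a set among the at most two
remaining elements.

Obtain $y$ from $x$ by flipping $P_s$ for those $s\in I$ for which $A_s$ is not
heavy at $x$. For distinct $s,t\in I$, flipping $P_t$ does not affect
$g^{A_s}$. Thus the sets $A_s$ with $s\in I$ are all heavy at $y$, and together
they meet $\tau_1$, $\tau_2$ and $\tau_3$. For each of the eight possible
patterns of flips, the flipped state $y$ is uniform and independent of $\tau$.
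At most $rH(y)$ lines belong to sets that are heavy at $y$. By the congestion
bound, this case has probability at most
$8\beta r^3\,\Ex H^3=O(\beta\gamma^{-6})$.

\medskip\noindent\emph{Case 2: the digraph is a directed triangle.}
By symmetry assume $A_s\subseteq\tau_s\cup\tau_{s+1}$, with indices modulo $3$.
Fix $\tau$ and one of the $O(1)$ choices of $A_1,A_2,A_3$. Let $U_s$ be the
event that $A_s$ is heavy at $x$ or at $x^{(s)}$. It depends only on $x_{A_s}$
and has probability at most $2\alpha_{A_s}$. Condition on the at most $r^3$
nodes that lie on two or more lines of $\tau$. This increases probabilities by
at most a constant factor, and it makes the lines of $\tau$ independent.

If two of the three sets are disjoint, call them $A$ and $A'$. Then
$\Pr(U_1\cap U_2\cap U_3)=O(\alpha_A\alpha_{A'})$. The union $A\cup A'$ meets
all three $\tau_s$, and for a given pair $A,A'$ this happens with probability
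at most $(2r)^3\beta$ over $\tau$. By (\ref{eqn:moments}), such choices
contribute $O(\beta\gamma^{-4})$ in total.

Otherwise there are lines $\ell_s\in A_{s-1}\cap A_s$, and necessarily
$\ell_s\in\tau_s$. We use the inequality
\begin{equation}
\int F_1(u,v)F_2(v,w)F_3(w,u)\ \le\ \|F_1\|_2\|F_2\|_2\|F_3\|_2 ,
\label{eqn:finner}
\end{equation}
valid on any product of three measure spaces \citep{Finner}. Put
$b(\ell,\ell')=\sum_{A\ni\ell,\ell'}\alpha_A$. Each $U_s$ depends on two of the
three conditionally independent groups $x_{\tau_1},x_{\tau_2},x_{\tau_3}$, so
\[
\Pr(U_1\cap U_2\cap U_3)=O\big(\sqrt{\alpha_{A_1}\alpha_{A_2}\alpha_{A_3}}\big)
=O\Big(\sqrt{b(\ell_1,\ell_2)\,b(\ell_2,\ell_3)\,b(\ell_3,\ell_1)}\Big).
\]
Average over $\tau$ and apply (\ref{eqn:finner}) again, now with counting
measure. The total contribution is at most
\[
O(\beta)\sum_{\ell_1,\ell_2,\ell_3}
\sqrt{b(\ell_1,\ell_2)\,b(\ell_2,\ell_3)\,b(\ell_3,\ell_1)}
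\le O(\beta)\Big(r^2\sum_A\alpha_A\Big)^{3/2}=O(\beta\gamma^{-3}).\qedhere
\]
\end{proof}

A slack function may be very small on most states, so we need a version of this
lemma for relative changes. Call $(\tau,x)$ a \emph{$\gamma$-peak} of $f$ if
$f_\tau(x)>0$ and
\[
f_\tau(x^{(s)})\le(1-\gamma)f_\tau(x)\qquad\text{for }s=1,2,3.
\]
Its \emph{height} is $f_\tau(x)$. Applied directly to peaks of height $\eta$,
Lemma~\ref{lem:additive} loses a power of $1/\eta$. Discarding most of the lines
at random reduces the loss to a power of $\log(1/\eta)$.

\begin{lemma}
\label{lem:relative}
Let $f$ take values in $[0,1]$ and let $0<\gamma,\eta\le1$. The probability
that $(\tau,x)$ is a $\gamma$-peak of $f$ with height in $(\eta/2,\eta]$ is
$O\big(\beta\gamma^{-r-6}\log^r(2/\eta)\big)$.
\end{lemma}
\begin{proof}
Let $K$ contain each line independently with probability
$p=\gamma/(4r\log(2/\eta))$, and put
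\[
g=\min\{1,\ f_K/(2\eta)\}.
\]
Fix a peak $(\tau,x)$ as in the statement. Condition on $\tau\subseteq K$,
which has probability at least $p^r$. Freeze $x_\tau$ and regard
$h=f/f_\tau(x)$ as a function of the remaining nodes. It is a probability
density bounded by $2/\eta$, so $\Ex[h\log h]\le\log(2/\eta)$.

We now use the argument of Shearer's lemma \citep{Shearer}. Let $Y$ have
density $h$, order the remaining nodes, and let $e_v\ge0$ be one minus the
entropy of $Y_v$ given all earlier coordinates. The chain rule gives
$\Ex[h\log h]=\sum_ve_v$. Conditioning on fewer coordinates cannot decrease
entropy, so $\Ex[h_K\log h_K]$ is at most the sum of $e_v$ over the nodes
covered by $K$. Each remaining node is covered with probability at most $rp$.
Thus $\Ex[h_K\log h_K]$ has mean at most $\gamma/4$ over $K$, and it is at most
$\gamma/2$ with probability at least $1/2$.

Take such a $K$. For $u\ge0$ we have $(u-2)_+\le u\log u-(u-1)\log e$, because
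the right side is nonnegative and has slope at least $1$ for $u\ge2$. Since
$\Ex h_K=1$, this gives $\Ex\min\{2,h_K\}\ge1-\gamma/2$. Using
$f_\tau(x)\le\eta$ and $\tau\subseteq K$, we obtain
\[
2\eta\,g_\tau(x)\ge(1-\gamma/2)f_\tau(x),\qquad
2\eta\,g_\tau(x^{(s)})\le f_\tau(x^{(s)})\le(1-\gamma)f_\tau(x).
\]
As $f_\tau(x)>\eta/2$, it follows that $g_\tau(x)-g_\tau(x^{(s)})\ge\gamma/8$
for all $s$.

So each peak in question satisfies the event of Lemma~\ref{lem:additive}, for
$g$ and $\gamma/8$, with probability at least $p^r/2$ over $K$. Averaging that
lemma over $K$ bounds the probability of these peaks by
$O(\beta\gamma^{-6}p^{-r})$.
\end{proof}

We can now prove the general lower bound.

\begin{theorem}
\label{thm:main}
Suppose that $\G$ has an $r$-line system with a random split cycle of
congestion at most $\beta$. Then, for a constant $c_r>0$ and all
$0<\delta\le1$,
\[
\lp(\G)\ge\frac{c_r}{\beta}
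\qquad\text{and}\qquad
\lp_\delta(\G)\ge\frac{c_r\,\delta^{r+6}}{\beta\,\log^{r+1}(n/\delta)} .
\]
\end{theorem}
\begin{proof}
Take a smallest relaxation of strength $\delta$, with size $R\le4n^3$, and
apply Lemma~\ref{lem:factor}. Given $(\tau,x)$, let $a$ agree with $\partial x$
on the cycle $C$ of $\tau$, except on the three edges that join different
subpaths. This labeling is odd. A state $X$ has $D_{C,a}(\partial X)=3$ if it
agrees with $x$ on $C$, and $D_{C,a}(\partial X)=1$ if it agrees with some
$x^{(s)}$ on $C$. The lines of $\tau$ cover $C$. Writing
$\lambda_i=\lambda_i(C,a)$ and averaging (\ref{eqn:factor}) over the other
nodes, we get
\begin{equation}
\sum_i\lambda_i(f_i)_\tau(x)=3-\delta,\qquad
\sum_i\lambda_i(f_i)_\tau(x^{(s)})=1-\delta\quad(s=1,2,3).
\label{eqn:three}
\end{equation}

Suppose first that $\delta=1$, and let $u_i$ be the indicator of the support of
$f_i$. By (\ref{eqn:factor}), some $i$ has $\lambda_if_i(x)>0$. By
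(\ref{eqn:three}), this $i$ has $(f_i)_\tau(x^{(s)})=0$ for all $s$. Hence
$i\ne0$, $u_i(x)=1$, and $(\tau,x)$ is a $1$-peak of $u_i$. Being a peak
depends only on $\tau$ and $x_\tau$, so
\[
1\le\sum_{i=1}^R\Ex\big[u_i(x)\,[\text{$1$-peak of }u_i]\big]
=\sum_{i=1}^R\Ex\big[(u_i)_\tau(x)\,[\text{$1$-peak of }u_i]\big].
\]
By Lemma~\ref{lem:relative} with $\eta=2^{-j}$, each term is at most
$\sum_{j\ge0}2^{-j}\,O(\beta(j+1)^r)=O(\beta)$. Thus $R=\Omega(1/\beta)$.

For general $\delta$, (\ref{eqn:three}) gives
\[
\sum_i\lambda_i\Big((1-\delta/3)(f_i)_\tau(x)-\sum_{s=1}^3(f_i)_\tau(x^{(s)})\Big)
=\delta+\delta^2/3\ \ge\ \delta .
\]
The term $i=0$ is not positive, so for some $i\ge1$ the bracket is at least
$\delta/(nR)$. Therefore every $(\tau,x)$ is a $(\delta/3)$-peak of one of
$f_1,\dots,f_R$, with height at least $\delta/(4n^4)$. These heights fall into
$O(\log(n/\delta))$ dyadic ranges. Lemma~\ref{lem:relative} now yields
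$1\le R\cdot O\big(\beta\delta^{-r-6}\log^{r+1}(n/\delta)\big)$.
\end{proof}

\section{Results for Planar and General Graphs}

Applying Theorem~\ref{thm:main} to the rectangles of Section~\ref{sec:lines},
and using Lemmas~\ref{lem:upper} and~\ref{lem:minor}, gives our main result.

\begin{theorem}
\label{thm:grid}
For the square grid with $n$ nodes, $\lp(\G)=\Theta(n^{3/2})$ and
\[
\lp_\delta(\G)=\Omega\big(\delta^9n^{3/2}/\log^4(n/\delta)\big).
\]
\end{theorem}

In particular, an LP needs size $n^{3/2-o(1)}$ even to approximate the minimum
weight of unsatisfied edges on a grid within a factor $n^{o(1)}$. The theorem
also separates the PCC graph, which has at most $2n$ nodes on a grid, from
every decomposition that is solved by junction trees.

\begin{corollary}
Fix a collection of subproblems for the square grid, possibly with duplicated
nodes, and a junction tree for each. If the optimized decomposition bound is at
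least $E_{CYCLE}$ for all $\theta$, then the junction trees have
$\Omega(n^{3/2})$ table entries in total. In particular, outer-planar
subproblems must have $\Omega(n^{3/2})$ nodes in total.
\end{corollary}
\begin{proof}
By LP duality, the bound is the value of an LP whose variables are the table
entries. Normalization, marginalization and agreement between copies are
equations, so the only inequalities say that the entries are nonnegative. This
LP is a relaxation of strength $1$. An outer-planar graph has treewidth at most
two, and so has a junction tree with at most eight entries per node.
\end{proof}

The \emph{extension complexity} of a polytope is the least number of
inequalities in an LP that projects onto it.

\begin{corollary}
Among planar graphs with at most $n$ nodes, the largest extension complexity of
the cut polytope is $\Theta(n^{3/2})$. The same holds for the perfect matching
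polytope, even among cubic planar graphs.
\end{corollary}
\begin{proof}
By \citet{BM}, the extension complexity of a planar cut polytope lies between
$\lp(\G)$ and $\lp(\G)+2m$. This proves the first claim.

For the lower bound on matchings we use the construction of \citet{Fisher}.
Extend the grid to a plane triangulation, take the dual, and replace each dual
node by a triangle. The result is a cubic planar graph with $O(n)$ nodes. Its
perfect matchings use one or three dual edges at every triangle, and every such
choice of dual edges occurs. The sets of unused dual edges are thus the even
subgraphs of the dual, which are the cuts of the triangulation. So the cut
polytope of the grid is an affine image of the perfect matching polytope.

For the upper bound, take a connected planar graph with a perfect matching
$M$. The edge sets in which all degrees are odd are the symmetric differences
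of $M$ with the cuts of the dual. Their convex hull is therefore an affine
image of a planar cut polytope on $O(n)$ nodes. (Loops and parallel edges in
the dual only add zero or repeated coordinates.) The perfect matching polytope
is the face on which all degrees equal one.
\end{proof}

We next pass from grids to individual graphs. The following theorem says that,
apart from a linear term and a polylogarithmic factor, no LP improves on the
best triangulation of any planar graph. The count of triangles follows the
analyses of nested dissection by \citet{GilbertTarjan} and \citet{AKR}.

\begin{theorem}
\label{thm:instance}
For every proper minor-closed class, and in particular for planar graphs, there
is a constant $c$ such that each graph $\G$ in the class with $n\ge2$ satisfies
\[
\lp(\G)/4\ \le\ \Delta(\G)\ \le\ c\,(\lp(\G)+n)\log^4n .
\]
\end{theorem}
\begin{proof}
The first inequality is in Lemma~\ref{lem:upper}. For the second, recall that a
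graph of treewidth $t$ in the class has a square grid minor of side $\Omega(t)$
\citep{DH}. On a disjoint union of grids $[3k_j+1]^2$, a uniform choice among
all the split cycles of Section~\ref{sec:lines} has congestion
$1/\sum_j\binom{k_j}3$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:minor},
any node-disjoint subgraphs $\G_j$ of $\G$ therefore satisfy
\begin{equation}
\sum_j(\tw(\G_j)+1)^3=O(\lp(\G)+n).
\label{eqn:packing}
\end{equation}
The term $n$ accounts for the subgraphs of bounded treewidth.

Define \emph{pieces} recursively, starting with the components of $\G$. A piece
$P$ has a nonempty set $S_P$ of at most $\tw(\G[P])+1$ nodes whose removal
leaves components of size at most $|P|/2$. These components are its children.
There are at most $n$ pieces, on $h\le1+\log n$ levels. The pieces on one level
are disjoint, so (\ref{eqn:packing}) gives
\[
W:=\sum_P|S_P|^3=O\big(h(\lp(\G)+n)\big).
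\]
Let $N(P)$ be the set of nodes outside $P$ with a neighbor in $P$. Each of them
lies in $S_A$ for some proper ancestor $A$ of $P$. The sets $S_P\cup N(P)$ are
the bags of a tree decomposition. Making each bag a clique shows that
$\Delta(\G)\le\sum_P(|S_P|+|N(P)|)^3$.

Let $\kappa$ bound the ratio of edges to nodes in the class, and put
$d_{P,A}=|N(P)\cap S_A|$. Fix $A$ and a lower level. Suppose that $t$
descendants $P$ on that level have $d_{P,A}\ge2\kappa$, and let $\sigma$ be the
sum of these values. Contracting each of them to a node and keeping $S_A$ gives
a minor of $\G$. Hence
$\sigma\le\kappa(|S_A|+t)\le\kappa|S_A|+\sigma/2$, and so
$\sigma\le2\kappa|S_A|$. Summing over $A$ and the levels, and adding the at
most $hn$ pairs with $d_{P,A}<2\kappa$, we find
\[
\sum_{P,A}d_{P,A}^3\le(2\kappa)^3h(W+n).
\]
Finally, $|N(P)|^3\le h^2\sum_Ad_{P,A}^3$ by convexity. Thus
$\Delta(\G)=O(h^3(W+n))=O(h^4(\lp(\G)+n))$.
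\end{proof}

For higher-dimensional grids and general graphs we build each subpath from
several lines.

\begin{theorem}
\label{thm:general}
(a) For fixed $d\ge3$, the grid $[N]^d$ with $n=N^d$ nodes has
$\lp(\G)=\Theta(n^{2-1/d})$.

(b) For fixed $0<\varepsilon\le1$ and $n^{1+\varepsilon}\le m\le n^2$, the
maximum of $\lp(\G)$ over graphs with at most $n$ nodes and $m$ edges is
$\Theta(nm)$.

In both cases the lower bound holds for $\lp_\delta$ up to a factor polynomial
in $1/\delta$ and $\log n$.
\end{theorem}
\begin{proof}
The upper bounds are in Lemma~\ref{lem:upper}. Both lower bounds use the
following count. Consider a cyclic word of length $3db$, and let
$b\le q\le(d-1)b$. For $1\le i\le3d$, let window $i$ consist of the $q$
positions that follow position $ib$. Divide the windows into three groups of
$d$ consecutive ones. We claim that three windows, one from each group, cover
at least $2q+b$ positions. The three gaps between their starting points lie
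between $b$ and $(2d-1)b$ and sum to $3db$. The number of positions covered is
the sum of $\min\{\text{gap},q\}$. If two gaps are at least $q$, the claim
follows. Otherwise two gaps are less than $q$. Their sum is at least
$(d+1)b\ge q+b$, and the third gap exceeds $3db-2q\ge q$, so the claim holds
again.

(a) Let $\Gamma$ consist of three copies of $[k]^d$, with the three copies of
each node joined in a triangle. Its lines are the axis-parallel lines of each
copy. Choose $z_0,z_1,z_2\in[k]^d$ independently and uniformly, and put
$z_3=z_0$. Let $P_s$ run from $z_{s-1}$ to $z_s$ in copy $s$, correcting
coordinates $1,\dots,d$ in turn. Let $\tau_s$ consist of the $d$ lines that
carry these moves, including any moves of length zero. This is a split cycle
with $r=3d$. The $j$th line of $\tau_s$ is specified by the last $d-j$
coordinates of $z_{s-1}$ and the first $j-1$ coordinates of $z_s$. These form
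window $(s-1)d+j$ of the word $z_0z_1z_2$, with $b=1$ and $q=d-1$. So the
congestion is at most $k^{-(2d-1)}$.

It remains to find $\Gamma$ as a minor of $[3k]^d$. Partition this grid into
cubes $\{0,1,2\}^d$. In each cube and for $s=0,1,2$, let $Y_s$ consist of the
nodes with at least two of their first three coordinates equal to $s$. Add to
$Y_0$ the nodes that begin with $(0,1,2)$. The three sets are disjoint,
connected and pairwise adjacent, and the sets $Y_s$ of neighboring cubes are
adjacent. They are the required branch sets. Now take $k=\lfloor N/3\rfloor$
and apply Theorem~\ref{thm:main} and Lemma~\ref{lem:minor}.

(b) Put $d=\lceil2/\varepsilon\rceil+1$, $q=\lfloor\log(n/(3d))\rfloor$ and
$b=\min\{q,\lfloor\log(m/n)\rfloor\}$. For large $n$ we have
$b\le q\le(d-1)b$. Take nodes $(i,u)$ with $i\in\mathbb Z_{3d}$ and
$u\in\{0,1\}^q$. Join $(i,u)$ to $(i+1,v)$ when the last $q-b$ bits of $u$ are
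the first $q-b$ bits of $v$. This graph has $3d\,2^q\le n$ nodes and
$3d\,2^{q+b}\le m$ edges. Let the lines be single nodes. The windows of a
uniform cyclic binary word of length $3db$ trace a cycle, and the three groups
split it, with $r=3d$. The congestion is at most $2^{-(2q+b)}$, and
$2^{2q+b}\ge nm/(6d)^3$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Discussion}

We have shown that the classical triplet formulations of the cycle bound have
optimal size on grids of every fixed dimension $d\ge2$, and nearly optimal size
on every planar graph. The compactness of the PCC graph therefore depends on
its use of matching. No choice of clusters, duplicated nodes or auxiliary
variables reproduces it within linear programming.

The bounds concern LPs that are chosen before the potentials are known. They do
not limit a cutting-plane method that selects constraints for one instance
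\citep{Sontag07}, and they are not bounds on the running time of general
algorithms. Linearity is also essential. On binary states the slack of a
triangle inequality is $0$ or $2$, so it equals half of its own square. One
degree-four moment matrix of order $O(t^2)$ thus enforces all the triangles in
a bag of size $t$. Nested dissection then describes the cut polytope of a
square grid by semidefinite constraints of total order $O(n\log n)$.

Several questions remain. We do not know whether the logarithms in
Theorem~\ref{thm:instance} can be removed, or whether the bounds persist when
$\delta$ is exponentially small. The constant in Theorem~\ref{thm:main} decays
quickly with $r$, which is why Theorem~\ref{thm:general}(b) stops short of
$m=O(n)$. It would be particularly interesting to know whether, on every graph,
some formulation built from triplets is nearly optimal among all LPs.

\end{document}
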